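# Graph-Like Justifications Beyond the Countable: An Exact Bound for Anonymous Branch Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Justification theory defines semantics of non-monotonic logics through explanations. Such a semantics is consistent if the best graph-like justifications of a fact and of its complement have complementary values. Marynissen, Bogaerts and Denecker proved consistency on finite frames for monotone and selective branch evaluations, and left the infinite case open. We ask how large the smallest inconsistent frame can be, assuming throughout that frames are complementary and that evaluations respect negation.

We prove three results. First, a monotone and selective variant of the well-founded evaluation is consistent on every countable frame, but not on a frame with $\aleph_1$ facts and infinite rule bodies. Second, this example is optimal among *anonymous* evaluations, which see only the signs and truth values of the facts on a branch and which of these facts are equal. If such an evaluation is consistent on all frames with at most $\aleph_1$ facts, it is consistent on all frames. Third, without anonymity and in Gödel's constructible universe, every uncountable successor cardinal is the size of the smallest inconsistent frame of some monotone and selective evaluation.

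## 1 Introduction

In justification theory, the truth value of a fact is the value of its best explanation. An explanation, or *justification*, unfolds the rules that define the fact, and a *branch evaluation* judges the paths through it. Different evaluations give the supported, Kripke-Kleene, stable and well-founded semantics of logic programs. The theory originates in the thesis of Denecker (1993), where justifications are trees. Denecker et al. (2015) use graphs in which each fact occurs once.

An arbitrary branch evaluation may leave a fact false while providing no explanation that its complement is true. Excluding this is the *consistency problem*. Marynissen et al. (2018) solved it for the four standard evaluations. Building on Gimbert and Zielonka (2005), Marynissen et al. (2020) proved that every *monotone* and *selective* evaluation is consistent on finite frames. They proposed extending this to infinite frames, possibly with a modified notion of selectivity, and pointed to Borel determinacy as a tool. Later work of Marynissen and Bogaerts (2022) concerns tree-like justifications and lists the graph-like problem as open.

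A branch contains only countably many facts, so one might expect countable frames to reveal every inconsistency. We show that they do not, and we find the size that suffices for a class containing all the evaluations above. Our contributions are the following.

- We give a semantics that rejects circular positive reasoning but leaves an infinite regress undecided. It is monotone, selective and Borel, and it is consistent on all countable frames. It is inconsistent on a frame of size $\aleph_1$ with infinite bodies (Theorem 5.4).
- We deduce that no criterion that can be checked on countably many facts at a time, as monotonicity and selectivity can, characterises consistency for arbitrary evaluations (Corollary 5.5).
- We prove the matching upper bound for evaluations that see only signs, truth values and equality of facts. For these, consistency up to size $\aleph_1$ implies consistency at every size. The proof also gives an exact criterion for this class (Theorem 6.4).
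- We show that the restriction to this class matters. In the constructible universe, a monotone and selective evaluation can first fail at any uncountable successor cardinal (Corollary 7.2).

We work in ZFC. Proofs are collected in the appendix.

## 2 Justification systems

We recall the setting of Marynissen et al. (2020). A *fact space* $\mathcal F$ contains the truth values $\mathcal L=\{\mathbf f,\mathbf u,\mathbf t\}$, ordered by $\mathbf f<\mathbf u<\mathbf t$. It carries an involution ${\sim}$ that exchanges $\mathbf t$ and $\mathbf f$ and fixes only $\mathbf u$.

**Definition 2.1.** A *frame* consists of

- a fact space $\mathcal F$ and a set $\mathcal F_d\subseteq\mathcal F\setminus\mathcal L$ of *defined* facts, closed under ${\sim}$;
- for each defined $x$, a non-empty family of non-empty sets $A\subseteq \mathcal F$, the *cases* of $x$, written as rules $x\leftarrow A$;
- a sign $+$ or $-$ for each defined fact, with $x$ and ${\sim}x$ of opposite signs.

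The other facts are *open*. The *size* of the frame is $|\mathcal F|$. The frame is *complementary* if, for each defined $x$,

- **(C1)** whenever $Y\subseteq\mathcal F$ meets every case of $x$, the set ${\sim}Y$ includes a case of ${\sim}x$;
- **(C2)** $A\cap{\sim}A'\ne\emptyset$ for all cases $A$ of $x$ and $A'$ of ${\sim}x$.

This is the formulation of complementarity in Marynissen and Bogaerts (2022). Suppose cases are given for one fact $x$ of each complementary pair. *Complementation* produces a complementary frame by giving ${\sim}x$ all cases ${\sim}Y$ such that $Y$ meets every case of $x$.

A *branch* is an infinite sequence of defined facts, or a finite non-empty such sequence followed by an open fact. A *branch evaluation* $\mathcal B$ assigns a fact to each branch of each frame. It *respects negation* if $\mathcal B({\sim}\mathbf b)={\sim}\mathcal B(\mathbf b)$. **From here on, all frames are complementary and all evaluations respect negation.**

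An *interpretation* is a map $I:\mathcal F\to\mathcal L$ that fixes $\mathcal L$ and commutes with ${\sim}$. The *value* of a branch $\mathbf b$ is $I(\mathcal B(\mathbf b))$.

**Definition 2.2.** A *justification* is a directed graph labelled with facts. Nodes labelled with open facts are leaves. The labels of the children of a node labelled with a defined fact $x$ form a case of $x$. The justification is *graph-like* if no two nodes share a label, and *tree-like* if it is a tree.

Its *value* at a node is the least value of a branch read along a maximal path from that node. The *supported value* $\mathrm{SV}_g(x,I)$ is the greatest value of a graph-like justification at a node labelled $x$. An evaluation is *consistent on* a frame if
$$\mathrm{SV}_g({\sim}x,I)={\sim}\mathrm{SV}_g(x,I)$$
for all defined $x$ and all $I$.

The Kripke-Kleene evaluation $\mathcal B_{\rm KK}$ and the well-founded evaluation $\mathcal B_{\rm wf}$ send a finite branch to its last fact. On infinite branches, $\mathcal B_{\rm KK}$ is always $\mathbf u$, while $\mathcal B_{\rm wf}$ is $\mathbf f$ if the branch has a positive tail, $\mathbf t$ if it has a negative tail, and $\mathbf u$ otherwise. The supported evaluation returns the second fact of a branch. The stable evaluation returns the first fact whose sign differs from the initial one, and follows $\mathcal B_{\rm wf}$ if there is none.

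**Definition 2.3.** Let $x$ range over defined facts and $p$ over finite sequences of defined facts. The following conditions are required under every interpretation.

- $\mathcal B$ is *monotone* if, for branches $\mathbf b_1,\mathbf b_2$ starting in $x$, the value of $p\mathbf b_1$ is at most that of $p\mathbf b_2$ whenever the value of $\mathbf b_1$ is at most that of $\mathbf b_2$.
- $\mathcal B$ is *selective* if, for all sets $M,N$ of finite loops at $x$ and $K$ of branches starting in $x$, the value of each branch in $p(M\cup N)^*K\cup p(M\cup N)^\omega$ is bounded above and below by values of branches in $pM^\omega\cup pN^\omega\cup pK$.

An evaluation is *transitive* if deleting the first fact of a branch of length at least three never changes its image. We call a branch *recurrent* if some fact occurs in it infinitely often.

**Lemma 2.4.** *A transitive evaluation that agrees with $\mathcal B_{\rm wf}$ on all recurrent branches, or with $\mathcal B_{\rm KK}$ on all recurrent branches, is monotone and selective.*

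## 3 Research questions

**Definition 3.1.** The *threshold* of an evaluation is the least size of a frame on which it is inconsistent, if there is such a frame.

The main result of Marynissen et al. (2020) says that a monotone and selective evaluation has no finite threshold. A simple example shows that it can have threshold $\aleph_0$.

**Example 3.2.** Modify $\mathcal B_{\rm wf}$ by assigning $\mathbf u$ to the non-recurrent branches in which infinitely many facts occur more than once. Lemma 2.4 applies to this evaluation. Take the complementation of
$$p_n\leftarrow\{p_n\},\qquad p_n\leftarrow\{p_{n+1}\}\qquad(n\in\mathbb N),$$
with all $p_n$ positive. A graph-like justification has a single branch from $p_0$. This branch is recurrent or has no repetitions, so $\mathrm{SV}_g(p_0,I)=\mathbf f$. Every justification of ${\sim}p_0$ has a branch that visits each ${\sim}p_n$ exactly twice, so $\mathrm{SV}_g({\sim}p_0,I)\neq\mathbf t$.

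This failure is visible on a few branches, and one could strengthen selectivity to exclude it. Such repairs can lead to an exact criterion only if the next question has a positive answer.

> **Research question 1:** does consistency on all countable frames imply consistency on all frames?

The definition of an evaluation lets it treat each fact differently according to its name. The usual semantics make no use of this freedom.

**Definition 3.3.** Under an interpretation $I$, the *colour* of a defined fact $x$ is the pair of its sign and $I(x)$. The colour of an open fact $x$ is $I(x)$. Two branches $(x_i)$ and $(y_i)$, possibly in different frames and under different interpretations, are *similar* if they have the same sequence of colours and
$$x_i=x_j\iff y_i=y_j\qquad\text{for all }i,j.$$
An evaluation is *anonymous* if similar branches have the same value.

The four standard evaluations are anonymous. So are the evaluation of Example 3.2 and the counterexample $\mathcal B_{\rm ex}$ of Marynissen et al. (2020), both of which test equality of facts. Anonymity does not require transitivity or any form of definability. It does forbid testing whether two facts on a branch are each other's complement.

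> **Research question 2:** how large can the threshold be, for anonymous evaluations and in general?

## 4 Games

We use the games of Marynissen et al. (2020), leaving the rule nodes implicit.

**Definition 4.1.** An *arena* has a set of *positions*, each inner or terminal, and an inner *root* $r$. Each inner position $v$ has a non-empty family of non-empty sets of positions, its *cases*. The elements of these cases are the *successors* of $v$. A *play* is a maximal path from $r$ along successors.

A *policy* $\pi$ for player $\mathbf T$ assigns a case $\pi(v)$ to each inner $v$. A policy for player $\mathbf F$ assigns a set $\pi(v)$ of successors that meets every case of $v$. The *plays of $\pi$* are those with $v_{i+1}\in\pi(v_i)$ throughout.

Given a set $W$ of plays, a policy for $\mathbf T$ *wins* if all its plays are in $W$. A policy for $\mathbf F$ wins if all its plays are in the complement $\overline W$. The arena is *solved for $W$* if one of the players has a winning policy.

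In each round, $\mathbf T$ picks a case and $\mathbf F$ picks one of its elements. Policies represent positional strategies, and a policy for $\mathbf F$ lists the answers to all cases. Two opposing policies always share a play, so they cannot both win.

A frame with a chosen defined fact as root is an arena whose terminal positions are the open facts.

**Lemma 4.2.** *An evaluation is consistent on a frame if and only if, for every interpretation and every root, this arena is solved for the set of branches whose value is not $\mathbf f$.*

The roles of the players can be exchanged.

**Lemma 4.3.** *For every arena there is an arena with the same positions and plays that is solved for $W$ exactly when the original is solved for $\overline W$.*

We rely on two published theorems. The first is Theorem 4.3 of Grädel and Walukiewicz (2006), which extends the positional determinacy of parity games (Emerson and Jutla 1991; Mostowski 1991).

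**Theorem 4.4.** *Take an arena of any size, with a winner declared at each terminal position. Give priorities in $\mathbb N$ to the inner positions, or priorities in a finite subset of $\mathbb N$ to the moves. Let $\mathbf F$ win an infinite play exactly when some priority occurs infinitely often and the least such priority is odd. Then the positions split into two regions, and each player has a single policy that wins from every position of their region.*

To put an arena in the form used by these authors, insert a vertex for each case of each position, with the priority of that position. Finitely many priorities on moves are handled by subdividing moves and giving all other vertices a larger priority. A winning policy never leaves its player's region.

The second is Theorem 3.6(2) of Bouyer et al. (2023).

**Theorem 4.5.** *Let $\Omega\subseteq\Sigma^\omega$, and take a finite, complete, deterministic transition system over $\Sigma$ with an initial state. Assume the following.*

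1. *Finite words that reach the same state have the same continuations in $\Omega$.*
2. *Let the non-empty words $m_1,m_2,\dots$ label cycles on the state reached by $z$. If all $zm_i^\omega$ are in $\Omega$, then so is $zm_1m_2\cdots$. If none is, then neither is $zm_1m_2\cdots$.*

*Then the transitions can be given finitely many priorities so that the resulting parity automaton recognises $\Omega$.*

## 5 A semantics that first fails at $\aleph_1$

The well-founded semantics treats the loop $p\leftarrow p$ and the regress $p(X)\leftarrow p(s(X))$ alike. A procedure that checks for repeated goals detects the first and runs forever on the second (see Bol et al. 1991 on loop checking). The following evaluation makes that distinction.

**Definition 5.1.** The evaluation $\mathcal B_{\rm loop}$ agrees with $\mathcal B_{\rm wf}$ on finite branches and on recurrent branches. It maps all other branches to $\mathbf u$.

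This evaluation is anonymous and transitive, and it is monotone and selective by Lemma 2.4. It coincides with $\mathcal B_{\rm wf}$ on finite frames. Recurrence is expressed by $\exists i\,\forall n\,\exists j>n\ (x_j=x_i)$, so the branches of each value form a Borel set.

***Countable frames.*** For a countable set $X$ and a frame, let $X'$ be the set of defined facts $x$ with $x\in X$ or ${\sim}x\in X$. Let $\mathcal B_X$ assign $\mathbf u$ to the infinite non-recurrent branches that have a tail within $X'$, and follow $\mathcal B_{\rm wf}$ elsewhere. Enumerating $X'$ turns this evaluation into a parity condition.

**Proposition 5.2.** *For every countable $X$, the evaluation $\mathcal B_X$ is consistent on all frames. It agrees with $\mathcal B_{\rm loop}$ on every branch whose defined facts lie in $X$.*

Taking $X=\mathcal F_d$ shows that $\mathcal B_{\rm loop}$ is consistent on every countable frame. This covers the grounding of any logic program over a countable vocabulary.

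***An uncountable frame.*** Take positive facts $p_\alpha$ for $\alpha<\omega_1$, and the complementation of
$$p_\alpha\leftarrow\{p_\beta:\beta\in\omega_1\setminus E\}\qquad(E\subseteq\omega_1\text{ finite}).\tag{1}$$
These rules say that $p$ holds of an element if it holds of all but finitely many elements.

**Proposition 5.3.** *In the frame (1) under $\mathcal B_{\rm loop}$, the following hold for all $\alpha$ and $I$.*

1. *$\mathrm{SV}_g({\sim}p_\alpha,I)=\mathbf u$.*
2. *Some tree-like justification of $p_\alpha$ has value $\mathbf u$.*
3. *A justification in which each fact labels at most countably many nodes has value $\mathbf f$ at every node labelled $p_\alpha$. In particular, $\mathrm{SV}_g(p_\alpha,I)=\mathbf f$.*

So even countably many copies of each fact do not restore consistency. The two propositions answer the first research question.

**Theorem 5.4.** *The anonymous, monotone and selective evaluation $\mathcal B_{\rm loop}$ has threshold $\aleph_1$.*

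Its games are Borel, hence determined by Martin (1975). The failure is thus one that Borel determinacy cannot rule out.

***Consequences for general criteria.*** Call a property of evaluations *countably local* if $\mathcal B$ has it whenever, for every countable $X$, some evaluation with the property agrees with $\mathcal B$ on all branches made of facts in $X$. Monotonicity is countably local. So is selectivity, because a violation persists when $M$, $N$ and $K$ are reduced to the pieces used by the offending branch.

**Corollary 5.5.** *No countably local property holds for exactly those evaluations that are consistent on all frames.*

Indeed, such a property would hold for every $\mathcal B_X$, and therefore for $\mathcal B_{\rm loop}$.

## 6 Consistency of anonymous branch evaluations

We now show that no anonymous evaluation has a threshold above $\aleph_1$. We extract four conditions from frames of size at most $\aleph_1$, and then use them to build winning policies in arenas of any size.

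***Patterns and traces.*** Let $C=\{+,-\}\times\mathcal L$ and $D=\mathcal L$ be the colours of defined and of open facts. A *coloured arena* has colours from $C$ on its inner positions and from $D$ on its terminal positions. A *pattern* is a sequence of coloured objects whose colours form a word in $C^\omega\cup C^+D$. Similarity of patterns is defined as for branches.

Every pattern is similar to a branch. An anonymous evaluation therefore determines a set $W$ of patterns, closed under similarity: those whose value is not $\mathbf f$. We call $W$ its *objective*.

A *lasso* is a pattern $v_0\cdots v_{k-1}(v_k\cdots v_{k+n-1})^\omega$ with $v_0,\dots,v_{k+n-1}$ distinct. It is *proper* if $k\ge1$ and $n\ge2$. Its *unrolling* is a repetition-free pattern with the same colours. A pattern is *simple* if it is repetition-free or a lasso.

Lassos that are not proper need separate treatment, and we describe them with two extra letters. A *trace* is a word in
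$$C^\omega\ \cup\ C^*(D\cup\{\mathsf{stay},\mathsf{back}\}).$$
Fix an initial colour $a\in C$. Each trace $w$ describes a simple pattern $\langle w\rangle$, up to similarity.

- If $w\in C^\omega\cup C^*D$, then $\langle w\rangle$ is the repetition-free pattern coloured $aw$.
- If $v_0,\dots,v_k$ are distinct and coloured $a,c_1,\dots,c_k$, then
$$\langle c_1\cdots c_k\,\mathsf{stay}\rangle=v_0\cdots v_{k-1}v_k^\omega,\qquad \langle c_1\cdots c_k\,\mathsf{back}\rangle=(v_0\cdots v_k)^\omega .$$

Put $\Lambda=\{w:\langle w\rangle\in W\}$. For $z\in C^*$, the *residual* $\Lambda_z$ is $\{w:zw\in\Lambda\}$. Replacing $W$ by $\overline W$ replaces these sets by their complements among the traces.

**Definition 6.1.** A set $W$ of patterns, closed under similarity, is *tame* if the following hold for all $a,c\in C$.

- **(S1)** For each $\mathbf b\in W$, some simple pattern in $W$ has the same first element and uses only steps of $\mathbf b$.
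- **(S2)** A proper lasso is in $W$ whenever its unrolling is.
- **(S3)** The residuals $\Lambda_z$ with $z\in C^*c$ form a finite chain under inclusion.
- **(S4)** For all $z,m,m_1,m_2,\ldots\in C^*c$ and all traces $w$:
  - (a) if $zm_1m_2\cdots\in\Lambda$, then $zm_i^\omega\in\Lambda$ for some $i$;
  - (b) if $zmw\in\Lambda$, then $zw\in\Lambda$ or $zm^\omega\in\Lambda$.

Conditions (S3) and (S4) are analogues of monotonicity and selectivity. Selectivity concerns returns to the same *fact*, whereas (S4) concerns returns to the same *colour* through fresh facts. Condition (S2) is the one violated by $\mathcal B_{\rm loop}$.

***From small frames to tameness.*** To test a branch through fresh facts, we make $\aleph_1$ copies of a position and let the opponent choose the next copy. A policy with countably many options must treat infinitely many copies alike, which gives (S4). A layered version of (1) gives (S2).

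**Proposition 6.2.** *If an anonymous evaluation with objective $W$ is consistent on all frames of size at most $\aleph_1$, then $W$ and $\overline W$ are tame.*

***From tameness to all frames.*** By (S1) and (S2), it is enough for a policy to control the traces of its plays. By (S3) and (S4), the good traces are recognised by a parity automaton whose states are ordered residuals. A player can then dispense with the automaton by assuming, at each position, the worst state from which that position is still won.

**Proposition 6.3.** *If $W$ and $\overline W$ are tame, then every coloured arena is solved for $W$.*

Together with Lemma 4.2, these propositions give the upper bound.

**Theorem 6.4.** *For an anonymous evaluation with objective $W$, the following are equivalent.*

1. *It is consistent on all frames.*
2. *It is consistent on all frames of size at most $\aleph_1$.*
3. *Both $W$ and $\overline W$ are tame.*

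Combining this with Example 3.2, Theorem 5.4 and the finite case of Marynissen et al. (2020) determines all thresholds in the anonymous part of their class.

**Corollary 6.5.** *The thresholds of anonymous, monotone and selective evaluations are exactly $\aleph_0$ and $\aleph_1$.*

The theorem also shows that the defect of $\mathcal B_{\rm loop}$ comes from the distinction it was designed to make. Applying (S2), for both $W$ and $\overline W$, to a branch and to its complement gives the following.

**Corollary 6.6.** *An anonymous evaluation that gives some proper lasso a different value from its unrolling is inconsistent on a frame of size at most $\aleph_1$.*

## 7 Branch evaluations that use names

Without anonymity, a branch evaluation can encode structure that becomes contradictory only on a much larger set of facts. A stationary subset $S$ of a regular uncountable cardinal $\kappa$ is *non-reflecting* if $S\cap\gamma$ is non-stationary in $\gamma$ for every $\gamma<\kappa$ of uncountable cofinality.

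**Theorem 7.1.** *Let $\kappa$ be a regular uncountable cardinal that has a non-reflecting stationary subset consisting of ordinals of cofinality $\omega$. Then some transitive, monotone and selective evaluation has threshold $\kappa$.*

In the corresponding game, $\mathbf F$ climbs towards an element of $S$ and $\mathbf T$ has to name that element. Fewer than $\kappa$ climbing routes can eventually be told apart from the current position, but all $\kappa$ routes together cannot.

In the constructible universe, every uncountable successor cardinal has such a subset (Jensen 1972).

**Corollary 7.2.** *If $V=L$, every uncountable successor cardinal is the threshold of a monotone and selective evaluation.*

## 8 Conclusion

For anonymous evaluations, frames of size $\aleph_1$ decide graph-like consistency, and countable frames do not. The lower bound is attained by a monotone and selective semantics that equals the well-founded semantics on finite programs. For arbitrary evaluations, no countably local criterion is exact, and in the constructible universe the thresholds are unbounded.

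The closest results in game theory concern objectives that depend only on colours. Colcombet and Niwiński (2006) characterised the prefix-independent objectives that are positional for both players on edge-coloured graphs. Casares and Ohlmann (2026) removed prefix-independence, and Berthon and Le Roux (2026) treated prefix-independent objectives with finitely many vertex colours. Conditions (S3) and (S4), and their use in Proposition 6.3, adapt the ordered residuals and cycle conditions of Bouyer et al. (2023) and Casares and Ohlmann (2026). In that setting a lasso and its unrolling are indistinguishable, and one-player games suffice as tests. Equality tests break both properties. For example, the one-player games of $\mathcal B_{\rm loop}$ are solved at every size, since this needs only (S1), which follows from the countable case. The new step in the upper bound is the use of arenas of size $\aleph_1$ to reduce objectives with equality tests to objectives on colours.

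The examples also have known ingredients. Recurrence was studied as a winning condition by Cachat et al. (2002). The game behind (1) is the convergence game of Gruenhage (1976) on a one-point compactification, and the weakness of limited-information strategies in such games on uncountable sets is familiar in topology (see Clontz 2015). The ladder systems behind Theorem 7.1 are a standard tool in the study of almost free structures (Eklof and Mekler 2002).

Our examples with uncountable thresholds use infinite bodies, and we have not determined the thresholds for programs with finite bodies. We also do not know whether the bound $\aleph_1$ survives when an evaluation may recognise complementary facts on a branch.

## Appendix A Proofs

### Proof of Lemma 2.4

Transitivity gives $\mathcal B(p\mathbf b)=\mathcal B(\mathbf b)$. This proves monotonicity. It also shows that each branch in $p(M\cup N)^*K$ has the value of a branch in $pK$.

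Let $\mathbf b\in p(M\cup N)^\omega$. All branches of this form are recurrent, so under $\mathcal B_{\rm KK}$ they all have value $\mathbf u$. For $\mathcal B_{\rm wf}$, assume by symmetry that $x$ is positive. If $\mathbf b$ has value $\mathbf f$, choose an entirely positive loop $m$ used by $\mathbf b$. Otherwise $\mathbf b$ has value $\mathbf u$, and we choose a loop $m$ of $\mathbf b$ that contains a negative fact. In both cases $pm^\omega$ has the value of $\mathbf b$. ∎

### Proof of Lemma 4.2

A policy for $\mathbf T$ is a graph-like justification on all facts, and every graph-like justification extends to a policy. So $\mathbf T$ has a winning policy from $x$ exactly when $\mathrm{SV}_g(x,I)\ne\mathbf f$.

Given a policy $\sigma$ for $\mathbf T$, let $\tau(y)$ consist of the successors of $y$ that lie in ${\sim}\sigma({\sim}y)$. By (C2), $\tau$ is a policy for $\mathbf F$. Each of its plays from $x$ is the complement of a play of $\sigma$ from ${\sim}x$.

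Conversely, given a policy $\tau$ for $\mathbf F$, (C1) provides a policy $\sigma$ for $\mathbf T$ with $\sigma({\sim}y)\subseteq{\sim}\tau(y)$ for all defined $y$. Each of its plays from ${\sim}x$ is the complement of a play of $\tau$ from $x$.

As the evaluation respects negation, $\mathbf F$ has a winning policy from $x$ exactly when $\mathrm{SV}_g({\sim}x,I)=\mathbf t$. The players cannot both win. Hence all the arenas are solved exactly when
$$\mathrm{SV}_g(x,I)=\mathbf f\iff\mathrm{SV}_g({\sim}x,I)=\mathbf t$$
for all defined $x$ and all $I$. Taken for both $x$ and ${\sim}x$, this is consistency. ∎

### Proof of Lemma 4.3

As the new cases of $v$, take the sets of successors that meet every old case. The new policies for $\mathbf T$ are the old policies for $\mathbf F$. Every old policy for $\mathbf T$ is a new policy for $\mathbf F$.

Conversely, a set of successors that meets every new case includes an old case. Otherwise the remaining successors would form a new case that it misses. So every new policy for $\mathbf F$ includes an old policy for $\mathbf T$, position by position. Shrinking a policy only removes plays, and the claim follows. ∎

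### Proof of Proposition 5.2

The agreement with $\mathcal B_{\rm loop}$ is immediate. The evaluation respects negation because $X'$ is closed under ${\sim}$.

Give priority $0$ to negative facts and priority $1$ to positive facts outside $X'$. Give the positive facts in $X'$ distinct odd priorities greater than $1$. An infinite branch has value $\mathbf f$ exactly when it has a positive tail and either visits facts outside $X'$ infinitely often or visits one fact of $X'$ infinitely often. This happens exactly when the least priority occurring infinitely often exists and is odd. Declare an open fact $y$ won by $\mathbf T$ if $I(y)\ne\mathbf f$, and by $\mathbf F$ otherwise. Now apply Theorem 4.4 and Lemma 4.2. ∎

### Proof of Proposition 5.3

(1) The cases of ${\sim}p_\alpha$ are the sets that contain infinitely many facts ${\sim}p_\beta$. So every justification has an infinite repetition-free branch from ${\sim}p_\alpha$, which has value $\mathbf u$. Using the case $\{{\sim}p_\beta:\beta<\omega_1\}$ everywhere gives only negative branches, whose values are at least $\mathbf u$.

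(2) At each node, let $E$ consist of the indices on the path from the root to that node, inclusive. All branches of the resulting tree are infinite and repetition-free.

(3) Let $N$ be the set of nodes labelled $p_k$ for some $k<\omega$. It is countable, and each of its nodes omits only finitely many $p_\beta$ from the labels of its children. So there is a $\beta<\omega_1$ such that every node in $N$ has a child labelled $p_\beta$. Also, every node with a positive label has a child in $N$.

Starting at a node labelled $p_\alpha$, move alternately to a child in $N$ and to a child labelled $p_\beta$. The resulting branch is positive and recurrent, so its value is $\mathbf f$. ∎

### Proof of Proposition 6.2

A coloured arena with at most $\aleph_1$ positions yields a frame of size at most $\aleph_1$. Regard inner positions as defined facts and terminal positions as open facts. Add a fresh complement for each position, add $\mathcal L$, and apply complementation. The colours determine the signs and an interpretation.

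By Lemma 4.2, every such arena is solved for $W$. By Lemma 4.3, every such arena is also solved for $\overline W$. The arguments below use only these two facts, so they apply equally to $\overline W$.

**(S1).** Use the elements of $\mathbf b$ as positions and its first element as root. Give $v$ the case $\{v'\}$ for each step $v\to v'$ of $\mathbf b$. The only policy for $\mathbf F$ has $\mathbf b$ as a play, so it loses. Hence $\mathbf T$ has a winning policy. That policy has exactly one play, which is simple, lies in $W$ and uses only steps of $\mathbf b$.

**(S2).** Let $v_0\cdots v_{k-1}(v_k\cdots v_{k+n-1})^\omega$ be a proper lasso whose unrolling is in $W$. Keep $v_0,\dots,v_{k-1}$ as a forced initial path. For $0\le i<n$, add a set $X_i$ of $\aleph_1$ fresh positions with the colour of $v_{k+i}$. The cases of $v_{k-1}$ are the cofinite subsets of $X_0$. The cases of a position in $X_i$ are the cofinite subsets of $X_{(i+1)\bmod n}$.

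At each of these positions, a policy for $\mathbf F$ allows infinitely many successors. It therefore has a repetition-free play, which is similar to the unrolling. So $\mathbf F$ cannot win, and $\mathbf T$ has a winning policy $\sigma$.

Choose countably infinite sets $N_i\subseteq X_i$. Since $X_0$ is uncountable, there is
$$y_0\in\sigma(v_{k-1})\cap\bigcap_{y\in N_{n-1}}\sigma(y).$$
For $1\le i<n$, choose $y_i\in\sigma(y_{i-1})\cap N_i$. As $n\ge2$, we have $y_{n-1}\in N_{n-1}$, and so $y_0\in\sigma(y_{n-1})$. Thus $v_0\cdots v_{k-1}(y_0\cdots y_{n-1})^\omega$ is a play of $\sigma$. It lies in $W$ and is similar to the given lasso.

**Paths that spell words.** The remaining arenas have a root of colour $a$ and are built from two kinds of path.

- A path *spelling $z\in C^*c$* from $v$ to a position $h$ of colour $c$ passes through fresh positions, coloured by all letters of $z$ but the last, and then enters $h$.
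- A path *spelling a trace $w$* from $v$ passes through fresh positions coloured by the letters of $w$ that lie in $C\cup D$. A final $\mathsf{stay}$ is a move from the position last reached to itself. A final $\mathsf{back}$ is a move from that position to the root.

Each fresh inner position has one case, containing only the next position. The *entry* of a path is the target of its first move.

**(S3).** Let $(z_i)$ be a non-empty countable family in $C^*c$ and $(w_j)$ a countable family of traces. We claim:

$(*)$ If each $\Lambda_{z_i}$ contains some $w_j$, then a single $w_j$ lies in every $\Lambda_{z_i}$.

Take a position $h$ of colour $c$. The root has one case, consisting of the entries of paths that spell the words $z_i$ and end in $h$. For each $j$, the position $h$ has a singleton case containing the entry of a path spelling $w_j$.

A policy for $\mathbf F$ allows some $i$ and every $j$. So it has a play similar to some $\langle z_iw_j\rangle\in W$, and it loses. Hence $\mathbf T$ has a winning policy. It chooses one $j$ and allows every $i$, which proves $(*)$.

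If two residuals were incomparable, one trace from each difference would contradict $(*)$. If $\Lambda_{z_1}\supsetneq\Lambda_{z_2}\supsetneq\cdots$, traces $w_i\in\Lambda_{z_i}\setminus\Lambda_{z_{i+1}}$ would contradict $(*)$. The same argument for $\overline W$ excludes infinite strictly increasing sequences. A chain with no infinite strictly monotone sequence is finite.

**(S4).** Take positions $h_\alpha$ of colour $c$ for $\alpha<\omega_1$. The root has one case, consisting of the entries of paths spelling $z$, one to each $h_\alpha$.

For (a), give $h_\alpha$ one case for each $i$. It consists of the entries of paths spelling $m_i$, one to each $h_\beta$ with $\alpha<\beta<\omega_1$. The arena is acyclic and has $\aleph_1$ positions. Every policy for $\mathbf F$ has a play similar to $\langle zm_1m_2\cdots\rangle\in W$, obtained by following its answers to cases $1,2,\dots$ in turn. So $\mathbf T$ has a winning policy. It chooses the same index $i$ at uncountably many $h_\alpha$. Following an increasing $\omega$-sequence of these positions gives a play similar to $\langle zm_i^\omega\rangle$. Hence $zm_i^\omega\in\Lambda$.

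For (b), give $h_\alpha$ two cases. One is built from $m$ as in (a). The other contains only the entry of a path spelling $w$. Every policy for $\mathbf F$ has a play similar to $\langle zmw\rangle\in W$, so $\mathbf T$ has a winning policy. If it chooses the second case at some $h_\alpha$, then $zw\in\Lambda$. Otherwise $zm^\omega\in\Lambda$. ∎

### Proof of Proposition 6.3

Fix a coloured arena with root $r$, and define $\Lambda$ using the colour of $r$ as $a$.

**Step 1: reduction to traces.** The *letter* of a move $v\to v'$ is $\mathsf{back}$ if $v'=r$, is $\mathsf{stay}$ if $v'=v\ne r$, and is the colour of $v'$ otherwise. The *trace of a play* is its sequence of letters, cut off after the first letter outside $C$.

Let $\mathbf b$ be a simple play with trace $w$. If $\mathbf b$ is a proper lasso, then $\langle w\rangle$ is its unrolling. In every other case $\mathbf b$ is similar to $\langle w\rangle$. By (S2) for $W$ and $\overline W$, we have $\mathbf b\in W$ exactly when $w\in\Lambda$.

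If a policy has a play in $\overline W$, then by (S1) it has a simple play in $\overline W$, and the trace of that play is outside $\Lambda$. So a policy for $\mathbf T$ wins if all its traces are in $\Lambda$. Symmetrically, a policy for $\mathbf F$ wins if none of its traces is in $\Lambda$.

**Step 2: an automaton.** Let $\Sigma=C\cup D\cup\{\mathsf{stay},\mathsf{back}\}$. Each word in $\Sigma^\omega$ begins with exactly one trace, possibly the whole word. Let $\Omega$ consist of the words for which this trace is in $\Lambda$.

Take as states an initial state $q_0$, the pairs $(c,\Lambda_z)$ with $c\in C$ and $z\in C^*c$, and two sinks $\top$ and $\bot$. By (S3) there are finitely many. Write $[q_0]=\Lambda$ and $[(c,\Lambda_z)]=\Lambda_z$. For a state $q$ other than a sink, put
$$\delta(q,e)=\begin{cases}(e,\{w:ew\in[q]\})&\text{if }e\in C,\\ \top&\text{if }e\notin C\text{ and }e\in[q],\\ \bot&\text{otherwise.}\end{cases}$$

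The first hypothesis of Theorem 4.5 holds by construction. The second is trivial at the sinks and vacuous at $q_0$. At a state $(c,\Lambda_z)$, cycles are labelled by words in $C^*c$, so it follows from (S4a) for $W$ and $\overline W$. We obtain priorities on the transitions that recognise $\Omega$. As there are finitely many, we may renumber them to follow the convention of Theorem 4.4.

**Step 3: a parity game.** Form the product arena. Its inner positions are $(r,q_0)$ and the pairs $(v,q)$ in which $v\neq r$ is inner and the first component of $q$ is the colour of $v$. A move $v\to v'$ with letter $e$ leads from $(v,q)$ to $(v',\delta(q,e))$ and carries the priority of that transition. The cases of $(v,q)$ are the images of the cases of $v$. Pairs $(v',\top)$ and $(v',\bot)$ are terminal, won by $\mathbf T$ and $\mathbf F$ respectively.

A play from $(v,q)$ is won by $\mathbf T$ exactly when its sequence of letters lies in $[q]$. Apply Theorem 4.4.

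**Step 4: forgetting the state.** Suppose that $(r,q_0)$ lies in the region $Z$ of $\mathbf T$, and let $\pi$ win from all of $Z$. For each $v$ that occurs in an inner position of $Z$, let $q_v$ be the state with least residual among the inner positions $(v,q)\in Z$. It exists by (S3), and $q_r=q_0$. Let $\sigma(v)$ be the case that $\pi$ chooses at $(v,q_v)$. Define $\sigma$ arbitrarily elsewhere.

Consider a play $v_0v_1\cdots$ of $\sigma$ with trace $e_1e_2\cdots$. By induction, for each $i\geq1$ with $e_i\in C$, the position $(v_i,\delta(q_{i-1},e_i))$ is in $Z$, the state $q_i:=q_{v_i}$ is defined, and
$$[q_i]\subseteq\{w:e_iw\in[q_{i-1}]\}.\tag{2}$$
To show that the trace is in $\Lambda=[q_0]$, it therefore suffices to find one $i$ with
$$e_{i+1}e_{i+2}\cdots\in[q_i].\tag{3}$$
Call $i$ a *drop* if the inclusion (2) is strict. At every other index with $e_i\in C$, we have $q_i=\delta(q_{i-1},e_i)$.

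*Case 1: there are finitely many drops.* Let $i$ be the last drop, or $0$ if there is none. The rest of the trace is the sequence of letters of a play of $\pi$ from $(v_i,q_i)\in Z$. So (3) holds.

*Case 2: there are infinitely many drops.* Choose drops $i_1<i_2<\cdots$ that all have the same state $(c,\Lambda_z)$, with $z\in C^*c$. Put
$$m_j=e_{i_j+1}\cdots e_{i_{j+1}}\in C^*c.$$
Compose the inclusions (2) from $i_j+1$ to $i_{j+1}$. The last of them is strict, so $\Lambda_z\subsetneq\Lambda_{zm_j}$. Thus some trace $w$ satisfies $zm_jw\in\Lambda$ and $zw\notin\Lambda$. By (S4b), $zm_j^\omega\in\Lambda$. This holds for every $j$, so (S4a) for $\overline W$ gives $zm_1m_2\cdots\in\Lambda$. This is (3) for $i=i_1$.

By Step 1, $\sigma$ wins. If $(r,q_0)$ lies in the region of $\mathbf F$, repeat Step 4 with the policy of $\mathbf F$, exchanging $W$ with $\overline W$ and each residual with its complement. The set chosen at $(v,q_v)$ then meets every case of $v$, and the same argument shows that the resulting policy for $\mathbf F$ wins. ∎

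### Proof of Theorem 7.1

Let $S\subseteq\kappa$ be the given stationary set. For each $\delta\in S$, fix a *ladder*: a strictly increasing $\omega$-sequence cofinal in $\delta$. We need the following standard fact.

**Claim.** *For $\beta<\gamma<\kappa$, the ladders of the ordinals in $S\cap(\beta,\gamma]$ have pairwise disjoint tails that lie above $\beta$.*

We use induction on $\gamma$. A successor ordinal is not in $S$, so it adds no ladder. If $\gamma$ is a limit, choose a continuous increasing sequence $(\gamma_i)$ cofinal in $\gamma$, with $\gamma_0=\beta$ and $\gamma_i\notin S$ for $i>0$. For countable cofinality use successor ordinals, and otherwise use non-reflection.

Each $\delta\in S\cap(\beta,\gamma)$ lies in some interval $(\gamma_i,\gamma_{i+1})$. Applying the induction hypothesis to these intervals gives disjoint tails for all such $\delta$. If $\gamma\in S$, also take the tail of its ladder above $\beta$. It has finitely many elements below each $\delta<\gamma$, so the other tails can be shortened to avoid it. This proves the claim.

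**The evaluation.** Fix distinct names $p_\xi$, $q_{\xi,\varepsilon}$ and $s_\xi$ for $\xi<\kappa$ and $\varepsilon\in S$. Call a branch *faulty* if it has a tail of positive facts
$$p_{\xi_0}\to q_{\xi_0,\varepsilon_0}\to s_{\xi_0}\to p_{\xi_1}\to q_{\xi_1,\varepsilon_1}\to s_{\xi_1}\to\cdots$$
in which $(\xi_n)$ is a tail of the ladder of some $\delta\in S$, and $\varepsilon_n\neq\delta$ for infinitely many $n$.

Map finite branches to their last fact. Map faulty branches to $\mathbf f$, their complements to $\mathbf t$, and all other infinite branches to $\mathbf u$. This is well defined because faulty branches have positive tails. The evaluation respects negation, is transitive, and maps recurrent branches to $\mathbf u$. By Lemma 2.4 it is monotone and selective.

**Frames of size less than $\kappa$.** By regularity, some $\gamma$ with $0<\gamma<\kappa$ exceeds every $\xi$ for which $p_\xi$ is a fact of the frame. Only ladders of ordinals $\delta\le\gamma$ can occur in faulty branches. Choose disjoint tails for these ladders by the claim. For $\xi$ in one of the tails, let $d(\xi)$ be the limit of that tail and $\xi'$ its next element.

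Consider the moves between positive facts of the forms
$$p_\xi\to q_{\xi,\varepsilon},\qquad q_{\xi,\varepsilon}\to s_\xi,\qquad s_\xi\to p_{\xi'},$$
where $\xi$ lies in a chosen tail. Give priority $1$ to those of the first form with $\varepsilon\ne d(\xi)$, and priority $2$ to the others. Give priority $0$ to all remaining moves. An infinite branch is faulty exactly when the least priority that occurs infinitely often is $1$. Consistency follows from Theorem 4.4 and Lemma 4.2.

**A frame of size $\kappa$.** Make all the named facts positive, and take the complementation of
$$p_\xi\leftarrow\{q_{\xi,\varepsilon}\}\quad(\varepsilon\in S),\qquad q_{\xi,\varepsilon}\leftarrow\{s_\xi\},\qquad s_\xi\leftarrow\{p_\eta:\eta<\kappa\}.$$
Use $s_0$ as the root.

A policy for $\mathbf T$ determines a function $g:\kappa\to S$, its choice at each $p_\xi$. It allows a play along every ladder. If it wins, then each $\delta\in S$ has an element $\xi_\delta<\delta$ on its ladder with $g(\xi_\delta)=\delta$. The map $\delta\mapsto\xi_\delta$ is then regressive and injective on a stationary set, which contradicts Fodor's lemma.

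A policy for $\mathbf F$ allows every successor of each $p_\xi$, and some successor $p_{h(\xi)}$ of each $s_\xi$. Put $\xi_0=h(0)$ and $\xi_{n+1}=h(\xi_n)$. If this sequence shares a tail with a ladder, let $\varepsilon$ be the limit of that ladder, which is unique. Otherwise choose any $\varepsilon\in S$. The play through $p_{\xi_n}$, $q_{\xi_n,\varepsilon}$ and $s_{\xi_n}$ follows the policy and is not faulty, so the policy loses.

Neither player has a winning policy. By Lemma 4.2, the evaluation is inconsistent on this frame, and its threshold is $\kappa$. ∎
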